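# Tracking a crowd beyond the critical acceleration: a discontinuous phase transition

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the recovery of many smooth trajectories from a sequence of unlabeled point sets. The objects move on a two-dimensional torus, with unconstrained speeds and independent accelerations that are uniform in a disc. The number of frames grows faster than the logarithm of the number of objects. The a-contrario analysis of Primet and Moisan suggests that tracking fails once the acceleration disc holds more than one point on average. Without missing or spurious points, we prove that a positive fraction of the links can be recovered as long as this average is below $e$. We also prove that no positive fraction can be recovered beyond some absolute constant, however long the sequence. With spurious points, in an explicit range of densities and along subsequences, the transition is discontinuous. At a critical detection probability, the relative entropy rate with respect to pure noise leaves zero with a positive slope, and the recall attainable at non-vanishing precision jumps. Running time is not restricted.

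**Keywords** point tracking · a-contrario detection · planted matching · phase transition

## 1 Introduction

When identical objects are filmed, only the regularity of their motion tells which detections belong together. Primet and Moisan (2012) measure this regularity by the maximal acceleration $\delta$, and accept a trajectory when pure noise would rarely contain such a smooth one. With $N$ points per image of unit area, their criterion requires $N\pi\delta^2<1$. They suggest that this limit binds every method in some sense, since noise itself contains smooth trajectories beyond it, and they derive a critical frame rate from it. They also observe that extracting trajectories one at a time can do as well as a global assignment.

This raises three questions. Does a critical density exist? Is it governed by the detectability of one trajectory? How does tracking break down there? We study them in the model attached to their criterion, where each object follows a uniformly random trajectory with acceleration at most $\delta$.

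### 1.1 Related work

Chertkov et al (2010) cast two-frame tracking as a planted matching problem. With independent edge weights, Ding et al (2023) found the threshold for almost exact recovery. Geometric two-frame models are studied by Kunisky and Niles-Weed (2022) and Fan et al (2026). Wang and Hu (2026) obtain sharp thresholds for several views, when the information per observation is of order $\log N$. Here it is of order one.

The closest works concern hypergraphs. Motivated by particles with inertia, Adomaityte et al (2022) predicted a first-order transition by the cavity method. Villani and Yang (2026) proved that exact recovery in a random $k$-partite hypergraph stops at a degree close to $e^{k-1}$, while partial recovery survives at every finite degree. Our constant $e$ has the same counting origin. Both papers take the false trajectories to be independent. For moving points they are functions of the true ones, and those arguments do not apply.

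A single target in noise is a directed polymer problem (Arias-Castro et al, 2008). McCulloch and Nahum (2026) argue that, for a diffusing target in three dimensions, the Bayes-optimal transition is of infinite order.

Several of our tools are borrowed. Section 2.3 is a form of the area theorem of coding theory, and Section 5 is a form of density evolution (Richardson and Urbanke, 2008). Kudekar et al (2017) combined the area theorem with influences to treat structured codes. Mossel et al (2024) relate detection and weak recovery in planted factor graphs. Section 4 starts from the second moment method for polymers (Bolthausen, 1989). Hiding a point by a chain of displacements appears in Peres and Sly (2014), and Section 6.2 adapts the decorrelation argument of Montanari (2008).

### 1.2 One trajectory versus a crowd

In a crowd, every point has to be explained. This constraint allows tracking at densities where a lone trajectory is invisible, and it can make the loss of tracking abrupt. To our knowledge, neither fact had been proved for a geometric motion model in fixed dimension.

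Section 2 states the results. Section 3 converts a deficit of entropy into a tracker, and Section 4 gathers estimates on one trajectory in noise. Section 5 proves that a dense crowd cannot be tracked even without holes or spurious points. Section 6 proves the discontinuity.

## 2 Crowds of trajectories

### 2.1 The model

We choose the unit of length so that the disc $\mathbb D$ of admissible accelerations has area 1, and call $\delta$ its radius. The density of points is then the quantity $N\pi\delta^2$ above. There are $K$ frames, each a flat square torus $\Omega$ of area $A$. Limits are taken along a sequence of sizes with
$$A\to\infty,\qquad K/\log A\to\infty .$$
"Bounded" means bounded along this sequence.

**Definition 1 (Crowd)** *A random trajectory $\gamma$ has $\gamma_1,\gamma_2$ independent and uniform in $\Omega$, and independent accelerations $\xi_t=\gamma_{t+1}-2\gamma_t+\gamma_{t-1}$ uniform in $\mathbb D$. The objects are a Poisson number, with mean $\alpha A>0$, of independent trajectories. Each frame also contains an independent Poisson process of spurious points with density $\mu\ge0$. We set $\lambda=\alpha+\mu$ and call $X$ the unlabeled set of all points. Each point receives a uniform mark in $[0,1]$, and the data $Y_p$ consists of the detected points, those with mark at most $p$.*

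Any two positions of a trajectory are independent and uniform. By the Mecke formula (Last and Penrose, 2017), a typical object is an independent trajectory added to the crowd. We write $+$ and $-$ for adding and removing points.

**Definition 2 (Trackability)** *A link is a pair of detected points of one object in consecutive frames. A tracker outputs a set of pairs. Its precision and recall are the expected number of links output, divided by the expected number of pairs output and of links, respectively. The crowd is trackable if some tracker keeps both bounded away from 0. It is untrackable if their product tends to 0 for every tracker.*

The naive model consists of independent Poisson frames of density $p\lambda$. Let $L_p$ be the density of the law of $Y_p$ with respect to it, and let
$$F(p)=\frac{1}{AK}\,\mathbb E\log L_p(Y_p).$$

### 2.2 Main results

**Theorem 1 (Tracking beyond the critical acceleration)** *Assume that*
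$$\int_\mu^\lambda\log x\,dx<0. \tag{1}$$
*Then the crowd is trackable for $p=1$ and for all $p$ close enough to 1. When $\mu=0$, condition (1) reads $\alpha<e$.*

By comparison, when $K=o(A)$, a lone trajectory is undetectable in noise of density above $\pi^2/6$ (Proposition 3).

**Theorem 2 (Finite critical density)** *There is an absolute constant $\alpha^*$ such that the crowd is untrackable for all $\alpha\ge\alpha^*$, $\mu\ge0$ and $0<p\le1$.*

**Theorem 3 (Discontinuous transition)** *Assume (1), $\mu>0$ and $\lambda\ge\pi^2/6$. Every sequence of sizes has a subsequence for which there are $p_c\in(0,1)$ and $c>0$ with the following properties.*

1. *If $0<p<p_c$, then $F(p)\to0$ and the crowd is untrackable.*
2. *If $p_c<p\le1$, then $\lim F(p)\ge c(p-p_c)$, and some tracker has recall at least $c$ and precision bounded away from 0.*

The constant $c$ does not depend on $p$, although the bound on the precision may. The hypotheses hold, for instance, for $\alpha=2$ and $\mu=0.1$.

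### 2.3 Predicting undetected points

For $0<u<1$ and a location $z$ in some frame, set
$$r_u(z)=\frac{L_u(Y_u+z)}{L_u(Y_u)},\qquad \psi(r)=r\log r-r+1 .$$
Let $k(u)$ be the average over $z$ of $\mathbb E\psi(r_u(z))$.

**Proposition 1 (Information rate)** *Given $Y_u$, the undetected points have intensity $\lambda(1-u)r_u$. The process $u\mapsto r_u(z)$ is a martingale with mean 1, and $\mathbb E r_u(z)^2\le C/(1-u)$. Moreover,*
$$F(p)=\lambda\int_0^pk(u)\,du,\qquad F(1)\ge-\int_\mu^\lambda\log x\,dx-o(1). \tag{2}$$

**Proof —** For $\Phi\ge0$, switching the status of one point and using the Mecke formula in the naive model gives
$$\mathbb E\sum_{z\in X\setminus Y_u}\Phi(z,Y_u)=\frac{1-u}{u}\,\mathbb E\sum_{z\in Y_u}\Phi(z,Y_u-z)=\lambda(1-u)\,\mathbb E\int\Phi(z,Y_u)\,r_u(z)\,dz .$$
For every $v>u$, the points with marks above $v$ thus have conditional intensity $\lambda(1-v)r_u$. This gives the martingale property.

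Let $m$ be the density of $\gamma_t$ given all other positions, prolonging $\gamma$ if $t$ is near an end. It is uniform on a set whose area equals the density of $(\xi_t+2\xi_{t-1},\xi_{t+1}-\xi_{t-1})$ at its observed value. This vector lies in $3\mathbb D\times2\mathbb D$, so
$$\mathbb E\,m(\gamma_t)=\mathbb E\int m^2\le36. \tag{3}$$
Reveal everything except the undetected spurious points and the positions of the objects undetected in frame $t$. The conditional intensity becomes $\mu(1-u)$ plus a Poisson sum of densities $m$, with variance at most $36\alpha(1-u)$. Jensen's inequality then bounds $\mathbb E r_u^2$.

Read the marks as times. The points arrive with stochastic intensity $\lambda r_{u-}$, so the likelihood formula for point processes (Jacod, 1975) reads
$$\log L_p(Y_p)=\sum_{(z,u):\,u\le p}\log r_{u-}(z)-\lambda\int_0^p\!\!\int(r_u-1)\,dz\,du. \tag{4}$$
Taking expectations gives the identity in (2).

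Finally, suppose there are $M$ objects and $M'$ spurious points. Keeping only the true partition of $X$ in the likelihood,
$$L_1(X)\ge e^{\alpha AK-\alpha A}(\alpha/A)^M\mu^{M'}\lambda^{-MK-M'} .$$
Hence $F(1)\ge\alpha+\mu\log\mu-\lambda\log\lambda-o(1)$, which is the inequality in (2). □

In particular, $k$ is nondecreasing and $k(u)\le\log(C/(1-u))$.

## 3 From prediction to tracking

The tracker below looks for the data points on which a good prediction depends.

**Proposition 2 (Influential points)** *Let $0<u<p\le1$, and assume $k(u)\ge k_0>0$ for all large sizes. Then some tracker based on $Y_p$ has precision bounded away from 0 and recall at least $c>0$. The constant $c$ depends only on $\alpha$, $\mu$, $k_0$ and a compact subinterval of $(0,1)$ containing $u$.*

**Proof —** We have $\psi(r)\le|r-1|^{3/2}$. By Cauchy–Schwarz and Proposition 1, the average of $\mathbb E|r_u-1|$ is at least $\beta=k_0^2(1-u)/C$.

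*A centered predictor.* Let $\varphi_0=\operatorname{sign}(r_u-1)$. Let $\varphi(z)$ be $\varphi_0(z)$ minus the average of $\varphi_0(z+h)$ over $h\in[0,R]^2$. Then $|\varphi|\le2$, and $\varphi$ has integral zero in each frame.

The average of $r_u$ over a square of side $R$ is the conditional expectation of a normalized Poisson count. It is therefore within $(\lambda(1-u)R^2)^{-1/2}$ of 1 in $L^1$. For $R$ large, the average of $\mathbb E[\varphi r_u]=\mathbb E[\varphi(r_u-1)]+\mathbb E\varphi$ is thus at least $3\beta/4$.

For $z\in Y_p$, keep each point of $Y_p-z$ with probability $u/p$. Let $f_z$ be $\varphi(z)$ computed from the kept points. It is a function on a biased cube, and we write $\mathbf E$ for expectation on that cube. We have
$$\mathbb E\sum_{z\in Y_p}\mathbf Ef_z=p\lambda\,\mathbb E\int\varphi r_u .$$
Spurious points contribute zero, because $\varphi$ is centered. So $\mathbf Ef_z$ has mean at least $3\beta/4$ for a typical detected object point $z=\gamma_t$.

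*Deleting the neighbors.* Let $U$ be the set of detected points $\gamma_s$ with $0<|s-t|<T$. Adding $h(1-|s-t|/T)_+$ to each $\gamma_s$ changes at most three accelerations, each by at most $2|h|/T$. This changes the law of $\gamma$ by $C|h|/T$ in total variation, and does not affect $Y_p-z-U$. Hence $\mathbf E[f_z\mid U\text{ deleted}]$ has mean at most $CR/T$. Choose $T$ so that this is at most $\beta/4$. With probability at least $\beta/16$,
$$\mathbf Ef_z-\mathbf E[f_z\mid U\text{ deleted}]\ge\beta/4 .$$

In the orthonormal Fourier basis of the cube, the left side is a combination, with bounded coefficients, of the $\hat f_z(U')$ with $\emptyset\ne U'\subset U$. So one of them has modulus at least some fixed $\eta>0$.

Let $\mathcal L(z)$ be the union of all sets $U'\subset Y_p-z$ with $|U'|\le2T$ and $|\hat f_z(U')|\ge\eta$. This list is computed from the data alone. By Parseval's identity it has at most $8T/\eta^2$ points, and it meets $U$ with probability at least $\beta/16$.

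*Producing links.* Choose $n$ with $(1-u^2)^n\le\beta/64$. For each $z'\in\mathcal L(z)$ whose time differs from $t$ by between 1 and $T$, consider the at most $T^2$ uniform motions on the torus through $z$ and $z'$. If $z'\in U$, then $\gamma$ stays within a bounded distance $D$ of one of them during the $2n$ frames after $t$.

For each motion, output all pairs of points in consecutive frames inside this tube, unless the tube holds more than $n'$ points. The correct tube lies within $2D$ of $\gamma$, so for $n'$ large it is discarded with probability at most $\beta/64$. The object has no link in these frames with probability at most $\beta/64+o(1)$. Each link is obtained from at most $2n$ points of its own object. The recall is therefore at least $\beta/(65n)$ for large sizes, and the output has size $O(|Y_p|)$. □

**Proof of Theorem 1 —** By (1), (2) and the integrable bound on $k$, there is $u<1$ with $\liminf F(u)>0$. Since $\lambda k(u)\ge F(u)$, Proposition 2 applies to every $p>u$. □

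## 4 One trajectory in pure noise

### 4.1 Detection

Let $\Pi_s$ be independent Poisson frames of density $\rho$, and set
$$M_s(dy)=(1-p)\,dy+(p/\rho)\,\Pi_s(dy),\qquad w=p^2/\rho .$$
Adding one trajectory with detection probability $p$ gives a likelihood ratio equal to the integral of the trajectory's density against $\prod_sM_s$. The mean of $M_s$ is Lebesgue measure, and its covariance is $w$ times Lebesgue measure on the diagonal.

**Proposition 3 (A lone trajectory)** *If $K=o(A)$ and $w<6/\pi^2$, adding the trajectory changes the law of the noise by $o(1)$ in total variation.*

**Proof —** Given the past up to time $s$, the position $\gamma_{s+j}$ contains the independent term $j\xi_s$. Its density is thus at most $j^{-2}+C/A$. The second moment of the likelihood ratio is the sum, over sets $J$ of frames, of $w^{|J|}$ times the squared $L^2$ norm of the density of $\gamma_J$. It is at most
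$$1+\frac{wK}A+\Big(\frac{wK}A\Big)^2\sum_{i\ge0}w^i\Big(\frac{\pi^2}6+\frac{CK}A\Big)^i=1+o(1).\qquad\square$$

### 4.2 Upper bounds in a window

Fix $T\ge2$ and shift time so that the frame of interest is 0. Use coordinates moving with the uniform motion through $\gamma_{-T-1}$ and $\gamma_{-T}$. For large $A$ we may then work in the plane.

A *state* is a position together with a velocity. It is *rescaled* by dividing these by $T^{3/2}$ and $T^{1/2}$. Let $g$ be the density of the final state $\sigma=(\gamma_T,\gamma_{T+1}-\gamma_T)$. For $J\subset I=\{s:0<|s|<T\}$, let $g_J(y,x,\sigma)$ be the joint density of $(\gamma_J,\gamma_0,\sigma)$.

Marginals of log-concave densities are log-concave. A centered log-concave density on $\mathbb R^d$ with identity covariance is at most $C_d$, and at least $c_d>0$ on the ball of radius $1/9$ (Lovász and Vempala, 2007, Theorem 5.14). So, $j$ steps after a known state, the position has density at most $\min(j^{-2},Cj^{-3})$. For $j\ge2$ the state has density at most $Cj^{-4}$.

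**Proposition 4 (Contact bound)** *For $w\le w_0<6/\pi^2$ we have $\sum_{J\subset I}w^{|J|}\|g_J\|_\infty\le CT^{-7}$. The nonempty sets contribute at most $CwT^{-7}$, and those meeting $[-T/2,T/2]$ at most $CwT^{-8}$. Here $C$ depends only on $w_0$.*

**Proof —** The times $J\cup\{-T,0,T\}$ leave $i=|J|+2$ gaps. Select a longest gap on each side of 0. Both have length at least $T/i$. Let $P$ be the product of $j^{-2}$ over the lengths $j$ of the other gaps. If $T<4i$, successive conditioning gives $g_J\le P\le(4i/T)^8P$.

Otherwise, view $g_J$ as an integral of $\prod_s\mathbf 1\{\xi_s\in\mathbb D\}$ over the free positions. Across a selected gap $(s,s')$, integration gives the density of $(\gamma_{s'-1},\gamma_{s'})$ given $(\gamma_s,\gamma_{s+1})$, which is at most $C(i/T)^4$. Using this bound for both selected gaps splits the integral into three pieces.

The outer pieces are bounded by successive conditioning, forward in time on the left and backward on the right. Suppose the middle piece has at least two prescribed positions. Integrating its free initial velocity against the second one gives a factor $j^{-2}$, and the later gaps are bounded as before. Hence $g_J\le C(i/T)^8P$.

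The remaining case is that both selected gaps touch 0. We then cut only the right gap and use the bound $Cj^{-3}$ on the left one. This gives $g_J\le C(i/T)^7P$. If $J$ meets $[-T/2,T/2]$ in this case, some unselected gap is at least $T/(2i)$, which gains a factor $Ci^2/T$ in the sum over gap lengths.

Each ordered list of unselected gaps corresponds to at most $i^3$ sets $J$. The claims follow because $\sum_i i^{12}(w_0\pi^2/6)^{i-2}$ converges. □

Let $Z(x,\sigma)=\int g_I(y,x,\sigma)\prod_{s\in I}M_s(dy_s)$. Then
$$\mathbb EZ(x,\sigma)^2=\sum_Jw^{|J|}\int g_J^2\,dy\le CT^{-7}g_\emptyset(x,\sigma).$$
Let $\mathcal E$ be the set of states with $g(\sigma)\ge T^{-20}$ and rescaled norm at most $\log T$. Its volume is at most $CT^4\log^4T$. Put $V=\mathbf 1_{\mathcal E}(\sigma)\|Z(\cdot,\sigma)\|_2/g(\sigma)$, with $\sigma$ drawn independently of the noise. The last display and Hoeffding's inequality give
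$$\mathbb EV^2\le CT^{-3}\log^4T,\qquad\mathbb P(\sigma\notin\mathcal E)\le CT^{-10}. \tag{5}$$

Consider a rule that sees the noise with the trajectory added, and the positions $\gamma_s$ for $|s|\ge T$. Suppose it picks a point $\hat y$ of frame 0. By the Mecke formula and Cauchy–Schwarz,
$$\mathbb P(\hat y=\gamma_0,\ \sigma\in\mathcal E)\le\frac p\rho\,\mathbb E\Big[\mathbf 1_{\mathcal E}(\sigma)\max_{y\in\Pi_0}\frac{Z(y,\sigma)}{g(\sigma)}\Big]\le\sqrt w\,\mathbb EV. \tag{6}$$

### 4.3 A uniform lower bound

Take $p=1$. Let $Z^Q$ be $Z$ restricted to paths that stay in $Q=[-DT^{3/2},DT^{3/2}]^2$ for $|s|<T$.

**Proposition 5 (Uniform lower bound)** *There are absolute constants $c,D,\rho_0>0$ such that the following holds for $\rho\ge\rho_0$ and even $T\ge8$. With probability at least $c$, the path stays in $Q$ and $\sigma$ has rescaled norm at most $c$. For every such $\sigma$,*
$$\mathbb P\big(Z^Q(x,\sigma)\ge cT^{-7}\text{ whenever }|x|_\infty\le cT^{3/2}\big)\ge1/2 .$$

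**Proof —** Consider the paths that stay in $Q$ and have $\xi_{-1},\xi_0,\xi_1\in\mathbb D/2$. They form a symmetric convex set. For $D$ large it has probability at least $1/128$, by Kolmogorov's inequality for the velocity.

Let $\sigma_-$ and $\sigma_+$ be the states given by $(\gamma_{-T/2-1},\gamma_{-T/2})$ and $(\gamma_{T/2},\gamma_{T/2+1})$. On our set of paths, the rescaled vector $(\sigma_-,\gamma_0,\sigma_+,\sigma)$ has an even, bounded, log-concave density with bounded second moments. Its covariance is thus bounded above and below, and the density is bounded below on a fixed ball. This proves the first claim.

The density factors as $h_1(\sigma_-)h_2(\sigma_-,x,\sigma_+)h_3(\sigma_+,\sigma)$. Each factor is bounded above, hence also below near the origin. Restrict $\sigma_\pm$ to small rescaled balls, and call $Z'(x)$ the resulting part of $Z^Q$. Call the frames $|s|<T/2$ *inner*, and let $\bar Z(x)$ be the expectation of $Z'(x)$ given the other frames.

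The bounds on $h_2$ give $\bar Z(x)\ge c\bar Z(0)$ for all $x$ in the central square. Also $\mathbb E\bar Z(0)\ge cT^{-7}$, and $\operatorname{Var}\bar Z(0)\le CwT^{-14}$ by Proposition 4. So, for $\rho$ large, $\bar Z\ge cT^{-7}$ on the whole square with probability at least $3/4$.

Expand $\mathbb E(Z'(x)-\bar Z(x))^8$ over eight paths and their pattern of coincidences. By inclusion–exclusion, only the patterns in which every path meets another in an inner frame remain. In such a pattern, at least four paths meet an earlier path in an inner frame, either for the order $1,\dots,8$ or for its reverse. Integrate the paths from last to first, using Proposition 4 with weight $7w$. The moment is at most $CT^{-56}(w/T)^4$.

Take a $\delta/4$-net of the square with $CT^3$ points. By Markov's inequality, $|Z'-\bar Z|\le cT^{-7}/2$ on the net, except with probability $Cw^4$. Finally, $Z^Q(x',\sigma)\ge Z'(x)$ when $|x'-x|\le\delta/4$. □

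## 5 Trajectories without holes

Without spurious points, nothing but the other objects can hide a trajectory. We show that they do so, by an induction on scales.

### 5.1 A criterion for failure

**Proposition 6 (Untrackability)** *Suppose that for every $\varepsilon>0$ there is $T$ with the following property, uniformly over all but $o(K)$ times $t$. No rule that sees the data and the positions $\gamma_s$, $|s-t|\ge T$, of a typical object can pick $\gamma_t$ among the detected points with probability above $\varepsilon+o(1)$. Then the crowd is untrackable.*

**Proof —** Let $\pi_\ell$ be the posterior probability that a pair $\ell$ is a link. By Cauchy–Schwarz, precision times recall is at most $\mathbb E\sum\pi_\ell^2/\mathbb E\sum\pi_\ell$, which is the mean of $\pi_\ell$ over a typical link.

Let $\Lambda$ be the set of pairs in frames $t,t+1$ with $\pi_\ell\ge\eta$, so that $\mathbb E|\Lambda|\le\alpha A/\eta$. The revealed positions confine $(\gamma_t,\gamma_{t+1})$ to a gate in $\Omega^2$, of bounded size and uniform center. With probability $1-O(1/A)$, this gate is disjoint from those of all other objects. Hence it contains more than $\eta^{-2}$ pairs of $\Lambda$ with probability at most $\eta+o(1)$.

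Consider the rule that picks a random pair of $\Lambda$ in the gate and returns its first point. It shows that $\mathbb P((\gamma_t,\gamma_{t+1})\in\Lambda)\le\varepsilon\eta^{-2}+\eta+o(1)$. Let $\varepsilon\to0$, then $\eta\to0$. □

### 5.2 Doubling the uncertainty

A *box* is a bounded region of one frame. To *fill* it is to draw a fresh copy of the Poisson process of objects passing through it. These objects are *born* in that frame.

**Definition 3 (Probe)** *A probe of $\gamma$ at time $t$ is a recursive construction of bounded depth that commutes with translations. The trajectory owns boxes at bounded distance from itself, in distinct frames other than $t$ and within a bounded time of $t$. These boxes are filled, and each new object is probed at its birth time. The probe outputs a message that determines all the boxes, and the unlabeled union of the points of $\gamma$ and its descendants, except $\gamma_t$. It has rate $\theta$ and range $R$ if, with probability $\theta$, the message designates a square of side $R$ in which $\gamma_t$ is conditionally uniform.*

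All squares are parallel to the axes. A rate can be lowered by discarding designations at random.

**Proposition 7 (Doubling)** *There are absolute constants $\theta,\alpha^*>0$ such that, for $\alpha\ge\alpha^*$, probes of rate $\theta$ and arbitrarily large range exist.*

**Proof —** To start, use no boxes and reveal all positions but $\gamma_t$. Then $\gamma_t$ is uniform on a set of area at most 1. With probability at least $1/64$, this set contains a square of side $\delta/4$. Choose one from the revealed positions, and designate it if it contains $\gamma_t$.

Now suppose a probe of rate $\theta$ and range $R\ge\delta/4$ is given.

*One frame.* Take a box made of a chain of distinct cells $c_0,\dots,c_{N+1}$ of side $R/3$, in which consecutive cells share a side. Fill it and probe the new objects. If an object lies in the domino $c_j\cup c_{j+1}$, and its designated square contains this domino, give it the label $j$ with probability $1/2$. A point lies in at most two dominoes, so the labels can be made exclusive.

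Given their messages and labels, the labeled objects are independent and uniform in their dominoes. By translation invariance, label $j$ has density
$$\tfrac12\,\alpha\theta\,(1-\tfrac13)(1-\tfrac23)=\alpha\theta/9 .$$
The labeled points therefore form a Poisson process of density $\rho=2\alpha\theta/9$ on $c_1\cup\dots\cup c_N$.

Reveal all messages and labels, and the positions of the objects without a label. Reveal also the unordered set formed by the labeled points and the owner's point. Suppose this set has $m_i$ points in $c_i$, and that $n_j$ objects have label $j$.

If the owner is a given point of $c_i$, the number $a_j(i)$ of label-$j$ objects in $c_j$ is determined. Counting assignments shows that this point has likelihood
$$\ell(i)\propto\frac1{m_i}\prod_j\binom{n_j}{a_j(i)},\qquad\text{so}\qquad\frac{\ell(i+1)}{\ell(i)}=\frac{m_i}{m_{i+1}}\cdot\frac{n_i-a_i(i)}{a_i(i)+1}. \tag{7}$$
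The true counts by label and cell are independent Poisson variables of mean $M=\rho R^2/18$. Let $\eta$ be 2 plus their largest deviation from $M$, divided by $M$. For $M\ge1$ we have $\mathbb E\eta\le C_N/\sqrt M$. When $\eta$ is small, $\log\ell$ varies by at most $C_N\eta$.

*A window.* Set $t=0$. With the constants of Proposition 5, let $T\ge8$ be the least even integer with $cT^{3/2}\ge R$. Then $T^{3/2}\le CR$. Reveal $\gamma_s$ for $|s|\ge T$, and whether the path stays in $Q$. In each frame $s\in I$, apply the construction above with $c_1,\dots,c_N$ covering $Q$. The number $N$ is at most an absolute constant. Everything revealed forms the new message.

Condition on a path as in the first claim of Proposition 5. For $\rho$ above an absolute constant, we have three estimates.

1. The product of the likelihoods (7) varies by a factor at most 2 over all paths in $Q$, except with probability $CT/\sqrt M\le C/\sqrt\rho\le1/10$.
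2. The labeled points satisfy the lower bound of Proposition 5 with probability at least $1/2$.
3. With the points of $\gamma$ added, $\int Z^Q(x,\sigma)\,dx\le CT^{-4}$ with probability at least $9/10$. This follows from Proposition 4 and Markov's inequality.

When all three hold, the conditional density $f$ of $\gamma_0$ given the message is at least $c'(2R)^{-2}$ on the central square of side $2R$. Whenever $f$ has this property and $\gamma_0$ lies in that square, designate the square with probability $c'(2R)^{-2}/f(\gamma_0)$. Given this designation, $\gamma_0$ is uniform in it.

The new probe has range $2R$. Its rate is at least an absolute constant, provided $\rho$ exceeds an absolute constant. Fix $\theta$ below this rate and the initial one. Then choose $\alpha^*$ so that $2\alpha^*\theta/9$ is large enough. □

### 5.3 Proof of Theorem 2

Fix $T$, and take probes whose range $R$ is much larger than $T^2$. For a typical object, reveal $\gamma_s$ for $|s-t|\ge T$. In every frame with $|s-t|<T$, including $t$, apply the one-frame construction with $N=1$, where $c_1$ contains all possible values of $\gamma_s$.

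The likelihood (7) is now constant. The posterior law of $\gamma$ is thus exactly that of a trajectory in Poisson noise of density $\rho$. By (5) and (6), no rule picks $\gamma_t$ with probability above $CT^{-3/2}\log^2T$.

It remains to compare this tree of objects with the crowd. Complete the tree with a Poisson process of objects avoiding all its boxes, which can be simulated from the revealed information. In the crowd, explore the same boxes one after another. The new objects found in a box form a Poisson process restricted to trajectories avoiding the boxes already explored.

The two constructions can therefore be coupled to agree, unless a new object comes within a bounded distance of a previously defined box, in a frame other than its birth frame. Excluding this event also prevents overlaps between boxes. In such a frame, the object's position is uniform and independent of the previous history. The expected number of pairs of an object and a box is bounded, so the coupling fails with probability $O(1/A)$.

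Up to this error, $X$ can be simulated from the revealed information, and so can $Y_p$. Proposition 6 concludes the proof. □

## 6 Trajectories with holes

We now assume the hypotheses of Theorem 3. We show that the limiting quality $\kappa$ of the best prediction satisfies $\kappa\le C\kappa^{1.01}$, so that it cannot be both small and positive.

### 6.1 Anchored blocks

Consider only the frames $|t|<n$. Reveal, for each object, its *anchor*, namely its positions at times $\pm n$ and $\pm(n+1)$. The first two of these positions confine the object, in each frame of the block, to a square of side $Cn^2$ centered on their uniform motion. We call these its *squares*.

Let $S$ be the set of anchors and $\omega$ the detected points of the block. Let $L(\omega\mid S)$ be the conditional likelihood ratio, and put $r(z;\omega)=L(\omega+z\mid S)/L(\omega\mid S)$. The properties of $r$ in Proposition 1, and formula (4), hold with the same proofs. Undetected spurious points are independent of the data, so
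$$r\ge r_0=\mu/\lambda>0 .$$
If an object with anchor $a$ is added, then
$$L(Y\mid S+a)=\sum_{\zeta'\subset Y}W_a(\zeta')\,L(Y-\zeta'\mid S). \tag{8}$$
Here $\zeta'$ has at most one point in each square of the object, and none elsewhere. The weight $W_a(\zeta')$ is the product of $\lambda^{-|\zeta'|}$, the density of these positions given $a$, and the probability of being undetected in the other frames.

By Helly's theorem, we pass to a subsequence on which the nondecreasing functions $p\mapsto\mathbb E\psi(r)$ and $p\mapsto\mathbb Er^2$ converge, for every $n$ and every frame. Let $\kappa_n(p)$ be the limit of the first in frame 0.

By the Markov property, closer anchors are more informative. So $\kappa_n$ decreases to a limit $\kappa$, and the limit of $\mathbb E\psi(r)$ in frame $t$ lies between $\kappa_{2n}$ and $\kappa_{n-|t|}$.

**Proposition 8 (Anchors are negligible)** *We have $F(p)\to\lambda\int_0^p\kappa(u)\,du$.*

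**Proof —** Jensen's inequality gives $\limsup k\le\kappa_n$ for all $n$, and hence the upper bound.

For the lower bound, cut the sequence into blocks separated by pairs of anchor frames. Let $S'$ consist of all labeled positions in the anchor frames, and let $Y'$ be the data in the other frames. Given $S'$ the blocks are independent, so
$$AK\,F(p)+I(S';Y')\ge AK\Big(\frac{2n-1}{2n+1}\,\lambda\int_0^p\kappa_{2n}(u)\,du-o(1)\Big).$$
The anchor positions of one object have differential entropy at most $2\log A+CK(\log n)/n$. Given its other positions, their entropy is at least $-CK/n$, by (3). The number of objects has entropy $O(\log A)$. Thus $I(S';Y')/(AK)\le C(\log n)/n+o(1)$. Let $n\to\infty$. □

### 6.2 Distant points

From now on $n$ is fixed as $A\to\infty$. Bounded quantities and error terms may depend on $n$, but constants denoted $C$ do not.

The martingale $u\mapsto r_u(z)$ jumps by $r_u(z;\omega+y)-r_u(z;\omega)$ at rate $\lambda r_u(y)\,dy\ge\mu\,dy$. Its expected sum of squared jumps up to any $p<1$ is bounded. Along a further subsequence, for all $n$ and almost every $p$, it follows that
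$$\mathbb E\big(r(z;\omega+y)-r(z;\omega)\big)^2\to0 \tag{9}$$
when $y,z$ are independent and uniform in the block. Call $p\in(0,1)$ *regular* if (9) holds and all the limits of $\mathbb Er^2$ are continuous at $p$. Almost every $p$ is regular, and we fix such a $p$.

**Proposition 9 (Distant points do not interact)** *Let $B,B'$ be unions of boundedly many squares of bounded size, independent of the crowd. Assume that the center of any square of $B$ and that of any square of $B'$ are independent and uniform. Form $X'$ by adding to $X$ boundedly many points of $B\cup B'$, independent of the crowd and with bounded joint density given the squares. Then*
$$r(z;\omega'+y)/r(z;\omega')\to1$$
*in probability, uniformly over the sets $\omega'\subset X'$ that agree with $\omega$ outside $B\cup B'$, and over the points $z\in B$, $y\in B'$ of $X'\setminus\omega'$.*

**Proof —** Regard the added points as spurious. This changes the law of the crowd by a density bounded by a polynomial in a Poisson count, so we may assume $X'=X$.

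The number of points of $X$ in $B\cup B'$ is tight. Each subset of them is the detected one with probability bounded below in terms of that number. We may therefore assume that $\omega'=\omega$ and that $y,z$ are undetected.

The expected number of undetected points in $B\cup B'$ with $r>M$ is $O(1/M)$, since $\mathbb Er^2$ is bounded. By the same subset argument, the maximum of $r(y;\omega)r(z;\omega+y)$ over undetected pairs is tight. Up to a constant factor, this product is the conditional intensity of undetected pairs. So, among the pairs where it is at most $M$, the expected number with $|r(z;\omega+y)-r(z;\omega)|>\varepsilon$ tends to 0 by (9). Since $r\ge r_0$, the claim follows. □

### 6.3 The likelihood along a trajectory

Let $\gamma$ be a trajectory independent of the crowd, with squares $B_t$. In this subsection we write $r_t=r(\gamma_t;\omega)$. Set $b=\mu/(5\lambda)$.

**Proposition 10 (Two drops are needed)** *For $T\le n-2$ and every set $J$ of frames in $(-T,T)$,*
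$$\limsup\,\mathbb P\Big(\prod_{t\in J}r_t\le b\Big)\le C\,(T\kappa_{n-T})^2 .$$

**Proof —** We show that every limit law of $(r_t)_{|t|<T}$ satisfies
$$\mathbb E[r_s\mid r_t,\ t\ne s]=1,\qquad\mathbb E[\psi(r_s)\psi(r_t)]\le\kappa_{n-T}^2\quad(s\ne t). \tag{10}$$

*First identity.* Call an object *local* if its square in frame $s$ meets $B_s$. Add an independent copy of the local objects, with their anchors, to the crowd. Their number is tight. For $t\ne s$, their squares miss $B_t$ with probability tending to 1.

By (8), the new value of $r_t$ is an average of values $r(\gamma_t;\omega')$, where $\omega'$ differs from $\omega$ only in those squares. By Proposition 9 it equals $r_t(1+o(1))$. The crowd without its local objects has the law of the crowd conditioned on an event of probability bounded below. Hence removing the local objects also changes $r_t$ by $o(1)$ in probability.

Let $\Phi$ be a bounded continuous function of $(r_t)_{t\ne s}$, and let $m$ be the density of $\gamma_s$ given its other positions. By Proposition 1,
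$$\lambda(1-p)\,\mathbb E[r_s\Phi]=\mathbb E\Big[\Phi\sum_{x\text{ undetected in }B_s}m(x)\Big].$$
The sum involves only local objects and undetected spurious points. It has a fixed law and conditional mean $\lambda(1-p)$. Replacing $\Phi$ by its value without the local objects makes the two factors conditionally independent. So $\mathbb E[r_s\Phi]-\mathbb E\Phi\to0$.

*Second inequality.* Let $\Psi_t$ be the spatial average of $\psi(r)$ in frame $t$. Since $\gamma_s,\gamma_t$ are independent and uniform,
$$\mathbb E[(\psi(r_s)\wedge M)(\psi(r_t)\wedge M)]\le\mathbb E[(\Psi_s\wedge M)(\Psi_t\wedge M)].$$
It suffices to show that $\Psi_t-\mathbb E\Psi_t\to0$ in $L^1$.

Raise the detection probability from $p$ to $p+\varepsilon$ in frame $t$ only. By (4), the log-likelihood increases by $\lambda\iint\psi(r)$ plus a martingale of variance $O(A)$. Along the way, $r$ is a conditional expectation with respect to information between that of $Y_p$ and that of $Y_{p+\varepsilon}$. By regularity, it stays close in $L^2$ to its initial value when $\varepsilon$ is small. So the increase divided by $\lambda\varepsilon A$ approximates $\Psi_t$ in $L^1$, as $A\to\infty$ and then $\varepsilon\to0$.

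It remains to see that both log-likelihoods have variance $O(A)$. The Poisson–Poincaré inequality (Last and Penrose, 2017) bounds the variance by the integrated mean square effect of adding one spurious point or one object. The total intensity is $O(A)$, and a spurious point contributes $\log r$ or 0.

An object with anchor $a$ and detected points $\zeta$ multiplies the likelihood by a factor $U$. The term $\zeta'=\emptyset$ in (8) bounds $U$ from below by a positive constant. If $N$ is the number of points of $\omega$ in the object's squares, (8) also gives
$$U\le O(1)\,\frac{(1+N)^{2n}}{g(\sigma)}\cdot\frac{L(\omega+\zeta\mid S)}{L(\omega\mid S)},$$
where $\sigma$ is its final state. The variables $(1+N)^{2n}$ and $1/g(\sigma)$ have bounded means. By the Mecke formula in the naive model, the last ratio has mean $O(\mathbb E(1+N)^{2n})$. So $\mathbb E\log^2U$ is bounded, and (10) is proved.

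*Conclusion.* In the limit, the running product $R$ of the $r_t$, $t\in J$, is a martingale, and
$$\psi(Rr)-\psi(R)=R\psi(r)+(r-1)R\log R .$$
Stopping at the exit from $(1/2,2)$ shows that the product is ever halved with probability at most $C\sum_t\mathbb E\psi(r_t)$.

Each factor is at least $\mu/\lambda$. To reach $b$, the product must therefore be halved at some first time $\tau$, and halved again afterwards. This has probability at most $C\sum_t\mathbb E[\psi(r_t)\mathbf 1_{\tau<t}]$. Given $r_t$, the earlier products still form a martingale, by (10). The bound becomes $C\sum_{s<t}\mathbb E[\psi(r_s)\psi(r_t)]$, and (10) applies. □

### 6.4 Prediction requires localization

Now add $\gamma$ to the crowd. Let $a$ be its anchor, let $\zeta$ be its detected points outside frame 0, and let $Y=\omega+\zeta$. Let $\nu$ be the conditional density of $\gamma_0$ given $(S,a,Y)$, and set
$$h_n=\limsup\,\mathbb E\min(\nu(\gamma_0),1).$$
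Below, the constants $C$ are uniform for $p$ in compact subsets of $(0,1)$.

**Proposition 11 (Prediction and localization)** *We have $\kappa_n\le Ch_n\log(e+1/h_n)$.*

**Proof —** Write $z=\gamma_0$. Given $(S,a)$, let $L^0$ and $L^1$ be the likelihood ratios of $Y$ and $Y+z$ with respect to the naive model. Put $G=L^1/L^0$ and $\Gamma=\log(1-p+pG)$. Then $L(\cdot\mid S+a)=L^0e^\Gamma$. If $r^a$ denotes $r$ computed with the anchors $S+a$, then
$$\log r^a(z;Y)=\log\frac{L^0(Y+z)}{L^0(Y)}+\Gamma(Y+z)-\Gamma(Y). \tag{11}$$
Now $\mathbb E\psi(r)=\mathbb E[r\log r]$ is the mean of $\log r$ at a typical undetected point. Hence
$$\mathbb E\psi(r)=\frac\mu\lambda\,\mathbb E\log r(z;\omega)+\frac\alpha\lambda\,\mathbb E\log r^a(z;Y).$$

As in (8), the ratio in (11) is an average of values $r(z;Y-\zeta')$ with $\zeta'$ outside frame 0. By Proposition 9 it equals $r(z;\omega)(1+o(1))$. Its logarithm is uniformly integrable. Indeed the ratio is at least $r_0$, and in (11) we have $\mathbb Er^a(z;Y)\le(\lambda/\alpha)\mathbb Er^2$, $\Gamma\ge\log(1-p)$ and $\mathbb Ee^{\Gamma(Y)}=1$. Since $\mathbb E\log r(z;\omega)\le0$, we obtain
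$$\mathbb E\psi(r)\le\mathbb E[(G-1)\Gamma]+o(1),$$
with $G$ and $\Gamma$ evaluated at $Y$.

Reveal everything except $\gamma_0$ and the detected spurious points in $B_0$. Data processing and (3) give $\mathbb EG^2\le1+36/(p\mu)$. Let $H=\mathbb E(\sqrt G-1)^2$. Splitting at $G=e+1/H$ gives
$$\mathbb E[(G-1)\Gamma]\le CH\log(e+1/H).$$

It remains to bound $H$. The density $\nu$ is a mixture over $\zeta'$, with weights proportional to $W_a(\zeta')L(Y-\zeta'\mid S)$. Let $\nu^\circ$ be the same mixture computed from $Y\setminus B_0$. By Proposition 9, deleting the points of $B_0$ multiplies all the weights by a common factor, up to $1+o(1)$. So $\mathbb E\|\nu-\nu^\circ\|_1\to0$, and we may draw $z$ from $\nu^\circ$ at a cost $o(1)$ in total variation.

Condition on everything except $z$ and the detected spurious points in $B_0$. This fixes $\nu^\circ$, and adding $z$ has likelihood ratio $\sum_y\nu^\circ(y)/(p\mu)$, summed over those points. Bound the centered contribution of $\{\nu^\circ\le1\}$ in $L^2$ and the rest in $L^1$. Since $(\sqrt x-1)^2\le\min((x-1)^2,|x-1|)$, data processing gives
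$$H\le C\,\mathbb E\int\nu^\circ\min(\nu^\circ,1)+o(1)\le Ch_n+o(1).\qquad\square$$

### 6.5 Proof of Theorem 3

*Change of measure.* For $T\le n-2$, let $\zeta_T$ be the part of $\zeta$ in the frames $|t|<T$. Let $\gamma^{\rm out}$ record the positions and detection statuses of $\gamma$ for $|t|\ge T$. For $\Phi\ge0$, which may also depend on $S$, the Mecke formula in the naive model gives
$$\mathbb E\Big[\frac{L(\omega+\zeta_T\mid S)}{L(\omega\mid S)}\,\Phi(\omega+\zeta_T,\gamma_0,\gamma^{\rm out})\Big]=\mathbb E\int\Phi(\omega,x,\gamma^{\rm out})\frac{Z(x,\sigma)}{g(\sigma)}\,dx. \tag{12}$$
Here $Z$ is built from the frames of $\omega$ with $\rho=p\lambda$, so that $w=p/\lambda<6/\pi^2$.

The probability that some object of the crowd visits two of the squares $B_t$ is $O(1/A)$. Their contents thus converge in total variation to independent Poisson processes. Since $V$ is bounded by a polynomial in the numbers of points, (5) holds up to $o(1)$.

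The function $\min(\nu,1)$ is determined by $(S,\omega+\zeta_T,\gamma^{\rm out})$ and has $L^2$ norm at most 1. Its integral against $Z/g(\sigma)$ is therefore at most $V$ when $\sigma\in\mathcal E$.

*The gap.* Let $2\le T'<T$ and $\bar\kappa=\kappa_{n-T}$. Let $R'$ and $R''$ be the products of $r(y;\omega)$ over $y\in\zeta_{T'}$ and $y\in\zeta_T\setminus\zeta_{T'}$. By Proposition 9, the ratio in (12) is $R'R''(1+o(1))$ for the window $T$, and $R'(1+o(1))$ for the window $T'$. Atypical final states contribute $CT'^{-10}$ to $h_n$. We split the rest into three events.

1. The event $R'\le b$ contributes at most $C(T'\bar\kappa)^2$, by Proposition 10.
2. If $R'>b$ and $R''>b/2$, we use (12) with window $T$. The contribution is at most $CT^{-3/2}\log^2T$.
3. If $R'>b$ and $R''\le b/2$, then $R''$ recomputed with $\omega+\zeta_{T'}$ is at most $b$, except with probability $o(1)$. Include this condition in $\Phi$ and use (12) with window $T'$. On the right side it becomes $R''\le b$. By Cauchy–Schwarz, (5) and Proposition 10, the contribution is at most $CT\bar\kappa\,T'^{-3/2}\log^2T'$.

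Let $n\to\infty$, so that $\bar\kappa\to\kappa$. If $\kappa$ is small and positive, take $T=\lceil\kappa^{-0.69}\rceil$ and $T'=\lceil\kappa^{-0.48}\rceil$. Up to logarithms, the three contributions are $\kappa^{1.04}$, $\kappa^{1.035}$ and $\kappa^{1.03}$. Proposition 11 then gives $\kappa\le C\kappa^{1.01}$. Thus, for regular $p$ in a compact subset of $(0,1)$,
$$\kappa(p)=0\quad\text{or}\quad\kappa(p)\ge c. \tag{13}$$

*The threshold.* The function $\kappa$ is nondecreasing. Set $p_c=\inf\{p:\kappa(p)>0\}$. By (1), (2) and Proposition 8, $p_c<1$.

For regular $p<6\mu/\pi^2$, condition on all objects of the crowd and apply the Mecke formula to the spurious points alone. We obtain (12) with ratio 1 and $w=p/\mu$. Then $h_n\le CT^{-3/2}\log^2T$ for all $T\le n-2$, so $\kappa(p)=0$. Hence $p_c>0$.

*Above the threshold.* By (13) and monotonicity, $\kappa\ge c$ on $(p_c,1)$. Proposition 8 gives the lower bound on $F$. Since $k$ is nondecreasing, it also gives $\liminf k(u)\ge c$ for each $u\in(p_c,1)$. Apply Proposition 2 with $p_c<u<\min(p,(1+p_c)/2)$. The resulting recall is bounded below independently of $p$.

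*Below the threshold.* Proposition 8 gives $F(p)\to0$. Data can be thinned, so it suffices to check the hypothesis of Proposition 6 for regular $p<p_c$. All frames outside the block can be simulated from $S$ and $\gamma^{\rm out}$.

By Propositions 9 and 10, the ratio $L(\omega+\zeta_T+\gamma_0\mid S)/L(\omega\mid S)$ is at least $r_0b/2$, except with probability $C(T\kappa_{n-T})^2+o(1)$. Apply (12) with the point $\gamma_0$ included, and argue as in (6). Any rule succeeds with probability at most
$$CT^{-3/2}\log^2T+C(T\kappa_{n-T})^2+o(1).$$
Since $\kappa(p)=0$, letting $n\to\infty$ and then $T\to\infty$ concludes the proof. □

## 7 Conclusion

In this model, tracking has a finite critical density, on the scale identified by Primet and Moisan. The detectability of one trajectory does not determine it. For clean data, their bound on the acceleration can be exceeded by any factor below $\sqrt e$. Under the hypotheses of Theorem 3 and away from $p_c$, the a-contrario principle is exact when applied to the whole sequence: the crowd is trackable precisely when it departs from pure noise at a positive rate.

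Several questions remain. We have not computed the thresholds, and $p_c$ might depend on the subsequence. The discontinuity is proved only with spurious points. It concerns the slope of $F$ and the recall, and we do not know whether the product of precision and recall also jumps. Finally, our tracker is not efficient and its guaranteed accuracy is small. It is open whether a polynomial-time method can track a clean crowd for $\pi^2/6<\alpha<e$.
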